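\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumerate,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}

\title{A proof that rectified neural networks need subtraction\\
to overcome the curse of dimensionality for the\\
solution operator of a semilinear heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rectified neural networks which are known to overcome the curse of dimensionality for semilinear heat equations combine translates of the initial value through multilevel Picard approximations, and these contain differences. For a convex nonlinearity the solution is a nondecreasing and convex function of the initial value, so one may hope that nonnegative weights suffice, as they do for the linear heat equation. We show that they do not, and we determine the loss. For the nonlinearity $\max\{u,0\}$ in dimension $d$, a randomized network with nonnegative weights needs $\eps^{-\Theta(\sqrt d)}$ translates to reach accuracy $\eps$ on the unit ball of Lipschitz initial values, and this many are enough. The lower bound holds for every convex function of the translates, and hence for input convex networks of any depth and width. The obstruction is convexity and not monotonicity: for every Lipschitz nonlinearity we construct multilevel Picard approximations which obey the comparison principle and still have polynomial cost.
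\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) are said to overcome the curse of dimensionality for a family of partial differential equations (PDEs) if they reach accuracy $\eps$ in dimension $d$ with a size that is polynomial in $d$ and $1/\eps$. For linear PDEs see, e.g., Grohs et al.\ \cite{GHJW}. Hutzenthaler, Jentzen, Kruse, and Nguyen \cite{HJKN} proved such a result for the semilinear heat equation
\begin{equation}\label{pde}
\partial_tu=\tfrac12\Delta u+f(u),\qquad u(0,\cdot)=g,
\end{equation}
with Lipschitz continuous $f$. Their theorem has been extended to general diffusions \cite{CHW}, to other activations and space-time errors \cite{AJKP}, to gradient-dependent nonlinearities \cite{NN}, and to residual networks \cite{MS}. All of these proofs for nonlinear PDEs use multilevel Picard (MLP) approximations \cite{EHJK,HJKNW}.

The networks of \cite[Lemma 3.10]{HJKN} have a particular shape. They evaluate random translates of the initial value and pass the results to a random outer network $\Phi$ which does not depend on $g$:
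\begin{equation}\label{scheme}
(\cA g)(x)=\Phi\big(g(x+Y_1),\dots,g(x+Y_N)\big).
\end{equation}
For $f=0$ one can take the arithmetic mean for $\Phi$. For nonlinear $f$ the outer network has negative weights, which come from the differences of consecutive levels in the MLP recursion. The PDE itself gives no reason for them. If $f$ is convex, then $u(T,x)$ is a nondecreasing and convex function of $g$, and a rectified network with nonnegative weights has both properties by construction. For $f(v)=\max\{v,0\}$ the Picard iteration already is such a network, although of infinite width. This article asks whether the subtraction can be avoided.

We need some terminology. Let $p_t$ be the density of the normal distribution on $\R^d$ with mean $0$ and covariance $tI$, and let $P_tg=p_t*g$. For bounded measurable $g$ let $u_g$ be the unique bounded mild solution of \eqref{pde} on $[0,T]\times\R^d$, that is,
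\[
u_g(t,\cdot)=P_tg+\int_0^tP_{t-s}f(u_g(s,\cdot))\,ds .
\]
A \emph{scheme with $N$ samples} is a map of the form \eqref{scheme}, where $Y_1,\dots,Y_N$ are random vectors and $\Phi\colon\R^N\to\R$ is a jointly measurable random function. These may depend on each other and on $d$, $T$, $f$, and the accuracy, but not on $g$. The scheme is \emph{convex} if every realization of $\Phi$ is convex. It is \emph{order-preserving} if every realization is nondecreasing in each argument. It is \emph{subtraction-free} if every realization is a rectified network with nonnegative weights. This means that each neuron is the positive part of an affine function, with nonnegative coefficients and arbitrary bias, of the inputs and the earlier neurons, and that the output is such an affine function. Subtraction-free schemes are convex and order-preserving.

The following theorem is a special case of the results in Section~\ref{sec:main}.

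\begin{theorem}\label{thm:intro}
Let $T\in(0,\infty)$ and $f(v)=\max\{v,0\}$, and for $d\in\N$ let $\cG_d$ be the set of $1$-Lipschitz functions $g\colon\R^d\to[-1,1]$. For $d\in\N$ and $\eps\in(0,1]$ let $N_{\mathrm{cx}}(d,\eps)$, $N_{\mathrm{op}}(d,\eps)$, and $N_+(d,\eps)$ be the least $N\in\N$ for which there is a convex, an order-preserving, and a subtraction-free scheme $\cA$, respectively, with $N$ samples and
\begin{equation}\label{error}
\sup_{g\in\cG_d}\left[\E\int_{[0,1]^d}|u_g(T,x)-(\cA g)(x)|^2\,dx\right]^{1/2}\le\eps .
\end{equation}
Then there are $\eta,C_1,C_2,\ldots\in(0,\infty)$ such that for all $d\in\N$ and $\eps\in(0,1]$
\begin{enumerate}[(i)]
\item $C_d^{-1}\eps^{-(\sqrt d/6-1)}\le N_{\mathrm{cx}}(d,\eps)\le N_+(d,\eps)\le C_d\,\eps^{-(6\sqrt d+6)}$ and
\item $N_{\mathrm{op}}(d,\eps)\le\eta\,\eps^{-\eta}$.
\end{enumerate}
\end{theorem}

For every $\gamma>0$, MLP approximations satisfy \eqref{error} with $O(\eps^{-2-\gamma})$ samples uniformly in $d$; see \cite{HJKNW}. Item (i) shows that convex schemes admit no bound of the form $\eta d^\eta\eps^{-\eta}$. Their best exponent is of order $\sqrt d$, between the bounded exponent of MLP approximations and the exponent of order $d$ of grid methods. Item (ii) shows that the comparison principle alone causes no such loss.

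Two limitations should be noted. We do not determine the constant in front of $\sqrt d$. Moreover, the lower bound concerns constructions which, like the one in \cite{HJKN}, work for all initial values. The initial values in its proof are not required to have small networks, and we make no claim about networks which are fitted to a single solution.

The lower bound covers input convex networks \cite{AXK}. It also covers the versions for \eqref{pde} of nested Monte Carlo methods \cite{RCYWW}, random trees \cite{BG97}, stochastic meshes with nonnegative weights \cite{BG04,Rust}, and optimization over scenario trees. The cost of these methods has been studied one method at a time; for example, Reaiche \cite{Rea} proves a lower bound for the multistage sample average approximation. Nested Monte Carlo gives $N_+\le\exp(O(\ln^2(1/\eps)))$, and grids and meshes give $N_+\le\eps^{-O(d)}$. We know of no earlier result with an exponent that is sublinear in $d$, and of no earlier lower bound that separates all convex schemes from MLP approximations. The closest result in spirit is that of Hertrich and Loho \cite{HL}. In the tradition of Valiant \cite{Val}, they use extension complexity to prove exponential lower bounds for monotone and input convex networks which solve combinatorial problems such as maximum weight matching. Their bounds count neurons, whereas ours counts inputs and allows any number of neurons. Lower bounds which come from restricted depth or from the roughness of the nonlinearity can be found in \cite{GIJK} and \cite{Sch}. For certain polynomial nonlinearities, order-preserving estimators are provided by the voting models in \cite{EFP,AHR}.

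The lower bound rests on the positive homogeneity of $g\mapsto u_g$. Suppose that $g$ consists of many separated pieces, each of which has become negative before it meets the others. Multiplying the pieces by independent factors of mean one then hardly changes the expected solution. For a convex scheme such noise produces a Jensen gap which nothing can cancel, so an accurate convex scheme is almost affine in the amplitude of each piece. We nest the pieces in a tree of height $h$ and show that such a scheme can detect an interaction of all levels only if its samples branch widely at every level. If consecutive length scales have ratio $r$, then the PDE produces an interaction of size $r^{-h^2}$, while the effect of the noise is at most of order $r^{-d/2}$. This permits $h$ of order $\sqrt d$.

Several ingredients are classical. Averaging over inputs is Bakhvalov's method (see \cite{Nov}). That the summands of a convex function inherit its flat directions underlies the theory of Minkowski decompositions \cite{She}. We also use heavy children in trees as in \cite{ST} and a two-point reflection argument as in \cite{BT}. The scheme for the upper bound in (i) is a multiscale version of the stochastic mesh, and the scheme for (ii) modifies that of \cite{HJKNW}.

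Section~\ref{sec:convex} proves an inequality for convex functions which does not involve the PDE. Section~\ref{sec:data} constructs the initial values to which it is applied. Sections~\ref{sec:mesh} and~\ref{sec:mlp} analyze the two new schemes, and Section~\ref{sec:main} contains the main theorems.

\section{An inequality for convex functions of few point values}\label{sec:convex}

\subsection{Setting}

\begin{setting}\label{set:tree}
Let $d,h,M\in\N$ and let $V$ be the tree of all words of length at most $h$ over $\{1,\dots,M\}$. Write $\emptyset$ for the root, $|v|$ for the length of $v$, $vi$ for its children, and $v^-$ for its parent. Write $w\succeq v$ if $v$ is a prefix of $w$, and $w\succ v$ if it is a proper prefix. Let $b_v,q_v\colon\R^d\to[0,\infty)$, $v\in V$, be functions such that the sets $\{b_v\ne0\}$ are pairwise disjoint. Let $\chi\in C^\infty(\R,[0,1])$ be even, $2\pi$-periodic, and nonincreasing on $[0,\pi]$, with $\chi(\pi/4)=1$ and $\chi(3\pi/4)=0$.

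Let the \emph{phases} $\theta$ and $\vartheta_v$, $|v|<h$, be independent and uniformly distributed on $\R/2\pi\Z$. Put $\vartheta_v=0$ for $|v|=h$, $\vartheta_{\emptyset^-}=\theta$, and $s_v=\vartheta_v-\vartheta_{v^-}$. For \emph{amplitudes} $a\in\cK=[\frac12,\frac32]^{V\setminus\{\emptyset\}}$ let $A_v=\prod_{\emptyset\prec w\preceq v}a_w$ and
\begin{equation}\label{data}
g^a=\sum_{v\in V}A_v\big(\chi(s_v)b_v-q_v\big),\qquad
\zeta^a=-\sum_{|w|<h}\partial_{\vartheta_w}^2g^a .
\end{equation}
Let $\mathbf e=(1,\dots,1)$ be the center of $\cK$, and let $\mathbf a$ be a uniformly distributed vertex of $\cK$ which is independent of the phases.
\end{setting}

\subsection{A bound for the curvature in terms of a Jensen gap}

\begin{lemma}\label{lem:green}
Assume Setting~\ref{set:tree}. Then there is a probability measure $\mu$ on $\cK$ such that every $\psi\in C^2(\cK)$ which is convex in each variable satisfies
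\[
\int_\cK\Delta\psi\,d\mu\le32\ln(4|V|)\,\big(\E[\psi(\mathbf a)]-\psi(\mathbf e)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:green}]
Let $W$ be a Brownian motion started at $\mathbf e$, let $\tau_v$ be the exit time of its $v$-th coordinate from $(\frac12,\frac32)$, and let $\tau=\min_v\tau_v$. Define $\mu(\cdot)=\E[\int_0^\tau\1_{\{W_t\in\cdot\}}dt]/\E[\tau]$. If each coordinate is stopped at its own exit time, then the process ends at a uniformly distributed vertex. It\^o's formula for this stopped process and the inequalities $\partial_v^2\psi\ge0$ give
\[
\E[\psi(\mathbf a)]-\psi(\mathbf e)\ge\tfrac12\E\int_0^\tau\Delta\psi(W_t)\,dt=\tfrac12\E[\tau]\int_\cK\Delta\psi\,d\mu .
\]
Since $\P(\tau\le t)\le2|V|e^{-1/(8t)}$, the choice $t=1/(8\ln(4|V|))$ shows that $\E[\tau]\ge1/(16\ln(4|V|))$.
\end{proof}

\subsection{A bound for the correlation with the phase above the root}

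Fix $\mu$ as in Lemma~\ref{lem:green}. For a functional $\Psi$ of functions on $\R^d$ define
\begin{equation}\label{functionals}
\begin{gathered}
\cX(\Psi)=\int_\cK\E[\cos(\theta)\Psi(g^a)]\,\mu(da),\qquad
\cJ(\Psi)=\E[\Psi(g^{\mathbf a})-\Psi(g^{\mathbf e})],\\
\cB(\Psi)=\int_\cK\E[\Psi(g^a+\zeta^a)-\Psi(g^a)]\,\mu(da).
\end{gathered}
\end{equation}
Along any path from the root to a leaf the variables $s_v$ add up to $-\theta$. Thus $\cX$ measures an interaction of all levels of the tree.

\begin{lemma}\label{lem:flow}
Assume Setting~\ref{set:tree}, let $y_1,\dots,y_N\in\R^d$, let $\Phi\colon\R^N\to\R$ be convex, and let $\Psi(g)=\Phi(g(y_1),\dots,g(y_N))$. Then $\cJ(\Psi)\ge0$, $\cB(\Psi)\ge0$, and
\[
\cX(\Psi)^2\le72\ln(4|V|)\,N^{1/h}\,\cJ(\Psi)\,\cB(\Psi).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
In \eqref{functionals} the function $\Phi$ is evaluated only on a compact set. By mollification we may therefore assume that $\Phi$ is smooth. Let $a$ have law $\mu$ and be independent of the phases, and write $g=g^a$. Let $\Psi'$ and $\Psi''$ be the first and second derivative of $\Psi$ at $g$. The bilinear form $\Psi''$ is positive semidefinite. For $v\in V$ and $|w|<h$ put
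\[
e_v=A_v\chi'(s_v)b_v,\qquad
g_v=\sum_{v'\succeq v}A_{v'}\big(\chi(s_{v'})b_{v'}-q_{v'}\big),\qquad
t_w=\partial_{\vartheta_w}g=e_w-\sum_{i=1}^Me_{wi},
\]
\[
I_v=\E\big[\sin(\theta)\Psi'[e_v]\big],\qquad
\alpha_v=\E\big[\Psi''[g_v,g_v]\big],\qquad
\beta_w=\E\big[\Psi''[t_w,t_w]\big].
\]
We repeatedly use that a derivative with respect to a phase has expectation zero.

\emph{Step 1: $(I_v)$ is a flow.} Since $\partial_\theta g=-e_\emptyset$, integration by parts gives $\cX(\Psi)=I_\emptyset$. For $|w|<h$ the identity $\E[\sin(\theta)\partial_{\vartheta_w}\Psi(g)]=0$ reads $I_w=\sum_iI_{wi}$. Hence each $I_v$ is the sum of the values of $I$ at the leaves which extend $v$.

\emph{Step 2: The flow through one edge.} Let $v\ne\emptyset$ and $w=v^-$. The only term of $g_v$ which involves $\vartheta_w$ is the one with $v'=v$, so $\partial_{\vartheta_w}g_v=-e_v$. Therefore
\[
0=\E\big[\sin(\theta)\,\partial_{\vartheta_w}(\Psi'[g_v])\big]=\E\big[\sin(\theta)\Psi''[g_v,t_w]\big]-I_v .
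\]
The Cauchy--Schwarz inequality, for $\Psi''$ and then for the expectation, yields
\begin{equation}\label{edge}
|I_v|\le(\alpha_v\beta_{v^-})^{1/2}.
\end{equation}

\emph{Step 3: A narrow cut.} Call a leaf $v$ sampled if $b_v(y_i)\ne0$ for some $i$. At all other leaves $I$ vanishes. Let $N_v$ be the number of sampled leaves which extend $v$, so that $N_\emptyset\le N$. Put $K=N^{1/h}$, and call $v\ne\emptyset$ heavy if $N_v\ge\max\{1,N_{v^-}/K\}$. Each word has at most $K$ heavy children. Each sampled leaf has a heavy prefix, for otherwise $N_\emptyset>K^h=N$. Let $H$ be the set of heavy words with no heavy proper prefix. Then each sampled leaf extends exactly one element of $H$. Step~1 and \eqref{edge} give
\begin{equation}\label{cut}
\cX(\Psi)^2=\Big(\sum_{v\in H}I_v\Big)^2
\le\Big(\sum_{v\in H}\alpha_v\Big)\Big(\sum_{v\in H}\beta_{v^-}\Big)
\le K\Big(\sum_{v\ne\emptyset}\alpha_v\Big)\Big(\sum_{|w|<h}\beta_w\Big).
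\end{equation}

\emph{Step 4: The two sums.} We have $0=\E[\partial_{\vartheta_w}^2\Psi(g)]=\beta_w+\E[\Psi'[\partial_{\vartheta_w}^2g]]$. Summing over $w$ and using convexity we obtain
\[
0\le\sum_{|w|<h}\beta_w=\E\big[\Psi'[\zeta^a]\big]\le\cB(\Psi).
\]
For deterministic $a'\in\cK$ let $\psi(a')=\E[\Psi(g^{a'})]$. The function $g^a$ is affine in each $a_v$, and $a_v\partial_{a_v}g^a=g_v$. So $\psi$ is convex in each variable and $\alpha_v=\E[a_v^2\,\partial_v^2\psi(a)]$. Since $a_v^2\le9/4$, Lemma~\ref{lem:green} shows that
\[
0\le\sum_{v\ne\emptyset}\alpha_v\le72\ln(4|V|)\cJ(\Psi).
\]
Inserting both bounds into \eqref{cut} proves the lemma.
\end{proof}

\section{Hierarchical initial values for the rectified heat equation}\label{sec:data}

We now choose $b_v$ and $q_v$ such that the exact solution has a small Jensen gap $\cJ$ (Lemma~\ref{lem:lln}) and a much larger correlation $\cX$ (Lemma~\ref{lem:signal}). Each word carries a positive bump inside a strong negative shell. The shell confines the action of the nonlinearity to a small space-time cylinder.

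\subsection{Setting}

\begin{setting}\label{set:data}
Let $d\ge2$, $h\in\N$, $T\in(0,\infty)$, and $f(v)=v^+=\max\{v,0\}$. Let $\nu$ be a probability measure on $\R^d$ and put $S(g)=\int u_g(T,x)\,\nu(dx)$. Let $b\in C^\infty(\R^d,[0,1])$ satisfy $b(0)=1$ and $b(y)=0$ for $|y|\ge1$. Let $q\in C^\infty(\R^d,[0,\infty))$ satisfy $q(y)=e^{T+1}$ for $2\le|y|\le4$ and $q(y)=0$ for $|y|\notin(1,5)$.

Let $r\ge48^d$, $\sigma_j=\frac14\sqrt T\,r^{-j}$, and $\delta=r^{-(d+1)/2}$. Let $\xi_1,\dots,\xi_M$ be the points of the lattice $r^{1/d-1}\Z^d$ at distance less than $1$ from $(10,0,\dots,0)$. Define $x_\emptyset=0$ and $x_{vi}=x_v+\sigma_{|v|}\xi_i$. For a word $v$ of length $j\le h$ let
\[
\begin{gathered}
b_v=b\big((\cdot-x_v)/\sigma_j\big),\qquad q_v=q\big((\cdot-x_v)/\sigma_j\big),\\
B_v=\{y\colon|y-x_v|<5\sigma_j\},\qquad Z_v=(0,8\sigma_j^2)\times\{y\colon|y-x_v|<3\sigma_j\},
\end{gathered}
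\]
and use the notation of Setting~\ref{set:tree} with these functions.

For a finite signed measure $\Gamma$ on $[0,T]\times\R^d$ let $\|\Gamma\|$ be its total variation, and let
\[
(G\Gamma)(t,x)=\int_{[0,t)\times\R^d}p_{t-s}(x-y)\,\Gamma(ds,dy),\qquad
\ell(\Gamma)=\int(G\Gamma)(T,x)\,\nu(dx).
\]
A function on space-time is identified with the measure of which it is the density, and $[g]$ denotes the measure $g(y)\,dy$ on $\{0\}\times\R^d$. We say that $\Gamma$ \emph{lives below} $v$ if it is carried by $\bigcup_{w\succ v}[0,8\sigma_{|w|}^2]\times B_w$.
\end{setting}

In this section $c$ and $C$ are positive constants which depend only on $d,h,T,\nu,b,q,\chi$. They may change from line to line, and in particular in each of the $h$ steps of an induction over the tree. All statements are made for $r$ above a threshold which depends on the same data. Thus
\begin{equation}\label{M}
cr^{d-1}\le M\le Cr^{d-1}.
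\end{equation}
If $\Gamma$ is carried by $[0,T/2]\times\{|y|\le12\sigma_0\}$, then
\begin{equation}\label{ell}
|\ell(\Gamma)|\le C\|\Gamma\|,\qquad\text{and}\qquad\ell(\Gamma)\ge c\|\Gamma\|\quad\text{if }\Gamma\ge0 .
\end{equation}

\subsection{Localization of the nonlinearity}

\begin{lemma}\label{lem:geo}
Assume Setting~\ref{set:data} and let $v\in V$, $j=|v|$, and $a\in\cK$. Then
\begin{enumerate}[(i)]
\item $B_w\subseteq\{y\colon8\sigma_j\le|y-x_v|\le12\sigma_j\}$ for all $w\succ v$,
\item $\operatorname{dist}(B_w,B_v)\ge r^{1/d}\sigma_j/2$ for all $w\not\succeq v$, so the balls $B_w$ are pairwise disjoint,
\item $|G\Gamma|\le C\sigma_j^{-d}\|\Gamma\|$ on $Z_v$ for every $\Gamma$ which lives below $v$, and
\item $u_{g^a}\le0$ on $((0,T]\times\R^d)\setminus\bigcup_{w\in V}Z_w$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
Item (i) follows by induction from the leaves, because $9<|\xi_i|<11$ and $12\sigma_{j+1}\le\sigma_j$. For (ii), if $w\prec v$, then (i) gives a distance of at least $3\sigma_{|w|}\ge3r\sigma_j$. Otherwise $v$ and $w$ extend two different siblings of some length $k\le j$. The centers of these siblings are at least $r^{1/d}\sigma_k$ apart, so the distance is at least $(r^{1/d}-24)\sigma_k\ge r^{1/d}\sigma_j/2$. Item (iii) follows from (i) and $\sup_{t>0}p_t(y)\le C|y|^{-d}$.

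For (iv), let $x\in\R^d$ and let $e$ be a unit vector with $\langle x,e\rangle=|x|$. For $|y|\le1$ we have $q(y+3e)=e^{T+1}$ and $|x-y-3e|^2\le|x-y|^2+15-6|x|$. Hence
\[
(P_tq)(x)\ge e^{T+1}\exp\Big(\frac{6|x|-15}{2t}\Big)(P_tb)(x),
\]
and this is at least $e^T(P_tb)(x)$ if $t\ge8$ or $|x|\ge3$. By scaling, $P_tq_w\ge e^TP_tb_w$ outside $Z_w$. Now let $g_1=\sum_wA_w\chi(s_w)b_w$, $g_2=\sum_wA_wq_w$, and $\bar u(t,\cdot)=e^tP_tg_1-P_tg_2$. Since $\bar u^+\le e^tP_tg_1$, we have $\bar u\ge G[g^a]+G\bar u^+$. The Picard iteration started at $\bar u$ therefore decreases to $u_{g^a}$. So $u_{g^a}\le\bar u$, and $\bar u\le0$ outside $\bigcup_wZ_w$.
\end{proof}

\begin{lemma}[The equation in one cylinder]\label{lem:local}
Assume Setting~\ref{set:data} and let $v\in V$. For every $\kappa\in[0,1]$ and every bounded measurable $m\colon Z_v\to\R$ there is a unique bounded measurable function $\rho=\rho_v(\kappa,m)$ which vanishes outside $Z_v$ and satisfies
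\begin{equation}\label{local}
\rho=\big(G[\kappa b_v-q_v]+m+G\rho\big)^+\quad\text{on }Z_v .
\end{equation}
Moreover,
\begin{enumerate}[(i)]
\item $\rho_v(0,0)=0$, $\rho_v(\kappa,0)\le e^T$, and $m\mapsto\rho_v(\kappa,m)$ is $e^T$-Lipschitz both in the supremum norm and in $L^1(Z_v)$, and
\item $\rho_v$ is nondecreasing in both arguments, and for $\kappa\ge\kappa^*$ and $m\ge m^*$ it holds that
\begin{equation}\label{super}
\rho_v(\kappa,m)-\rho_v(\kappa,m^*)-\rho_v(\kappa^*,m)+\rho_v(\kappa^*,m^*)\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
On functions on $[0,T]\times\R^d$ the positive operator $G^k$ has norm at most $T^k/k!$, both in the supremum norm and in $L^1$. This gives existence, uniqueness, item (i), and the convergence of the Picard iteration for \eqref{local} started at $0$. The properties in (ii) hold for each iterate by induction. Indeed, $G$ is linear and positive, and real numbers with $z_{00}\le\min\{z_{01},z_{10}\}$ and $z_{11}\ge z_{01}+z_{10}-z_{00}$ satisfy
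\[
z_{11}^+\ge(z_{01}+z_{10}-z_{00})^+\ge z_{01}^++z_{10}^+-z_{00}^+
\]
by the monotonicity and convexity of the positive part.
\end{proof}

\subsection{A law of large numbers}

Put $\Lambda_v(\kappa,m)=[\kappa b_v-q_v]+\rho_v(\kappa,m)$. For $\bar a\in\cK$ and an angle $\varphi$ we define deterministic measures recursively from the leaves by
\begin{equation}\label{mean}
\bar\Sigma_v(\varphi)=\sum_{i}\bar a_{vi}\bar\Gamma_{vi}(\varphi),\qquad
\bar\Gamma_v(\varphi)=\E\Big[\Lambda_v\big(\chi(\vartheta_v-\varphi),G\bar\Sigma_v(\vartheta_v)\big)+\bar\Sigma_v(\vartheta_v)\Big].
\end{equation}
Here and below a sum over the children of a leaf is zero.

\begin{lemma}\label{lem:lln}
Assume Setting~\ref{set:data}. Let $a$ be a random element of $\cK$ with mean $\bar a$ which has independent coordinates and is independent of the phases. Then
\begin{enumerate}[(i)]
\item $|G\bar\Sigma_v(\varphi)|\le C/r$ on $Z_v$ for all $v$ and $\varphi$, and
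\item $\big|\E[S(g^a)\mid\theta]-\ell(\bar\Gamma_\emptyset(\theta))\big|\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
We write $j=|v|$, and all inductions run from the leaves to the root. Define random measures by
\begin{equation}\label{decoupled}
\Sigma_v=\sum_ia_{vi}\Gamma_{vi},\qquad\Gamma_v=\Lambda_v\big(\chi(s_v),G\Sigma_v\big)+\Sigma_v .
\end{equation}

\emph{Step 1: Bounds.} We claim that $\|\Gamma_v\|\le C\sigma_j^d$. If this holds for the children of $v$, then Lemma~\ref{lem:geo}(iii) and \eqref{M} give
\begin{equation}\label{small}
\sup_{Z_v}|G\Gamma_{vi}|\le Cr^{-d},\qquad\|\Sigma_v\|\le C\sigma_j^d/r,\qquad\sup_{Z_v}|G\Sigma_v|\le C/r .
\end{equation}
The claim for $v$ then follows from Lemma~\ref{lem:local}(i), since $Z_v$ has volume at most $C\sigma_j^d$. The same induction applies to \eqref{mean} and proves (i).

\emph{Step 2: Different branches decouple.} Let $u=u_{g^a}$. Let $\hat\Gamma_v$ be $A_v^{-1}$ times the restriction of $[g^a]+u^+$ to $[0,T]\times\bigcup_{w\succeq v}B_w$, and let $\hat\Sigma_v=\sum_ia_{vi}\hat\Gamma_{vi}$. By Lemma~\ref{lem:geo}(iv) we have $u=G\hat\Gamma_\emptyset$ and
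\[
\hat\Gamma_v=[\chi(s_v)b_v-q_v]+A_v^{-1}u^+\1_{Z_v}+\hat\Sigma_v .
\]
The function $R_v=A_v^{-1}u-G\hat\Gamma_v$ is generated by an initial value and a source which are bounded by $C$ and vanish outside the balls $B_w$, $w\not\succeq v$. Lemma~\ref{lem:geo}(ii) hence shows that on $Z_v$
\[
|R_v|\le C\int_{|y|\ge r^{1/d}/2}p_8(y)\,dy\le C\delta .
\]
On $Z_v$ we have $A_v^{-1}u^+=(G\hat\Gamma_v+R_v)^+$. Uniqueness in Lemma~\ref{lem:local} therefore gives
\[
\hat\Gamma_v=\Lambda_v\big(\chi(s_v),G\hat\Sigma_v+R_v\big)+\hat\Sigma_v .
\]
We compare this with \eqref{decoupled}. If $\|\hat\Gamma_{vi}-\Gamma_{vi}\|\le C\delta\sigma_{j+1}^d$ for all $i$, then $\|\hat\Sigma_v-\Sigma_v\|\le C\delta\sigma_j^d$ and $|G\hat\Sigma_v+R_v-G\Sigma_v|\le C\delta$ on $Z_v$. Lemma~\ref{lem:local}(i) then gives $\|\hat\Gamma_v-\Gamma_v\|\le C\delta\sigma_j^d$. By induction and \eqref{ell},
\begin{equation}\label{step2}
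|S(g^a)-\ell(\Gamma_\emptyset)|\le C\delta .
\end{equation}

\emph{Step 3: Averaging.} We claim that
\begin{equation}\label{step3}
\big\|\E[\Gamma_v\mid\vartheta_{v^-}]-\bar\Gamma_v(\vartheta_{v^-})\big\|\le C\delta\sigma_j^d .
\end{equation}
For a leaf the left-hand side is zero. Suppose that \eqref{step3} holds for the children of $v$. The measure $\Gamma_{vi}$ depends only on $\vartheta_v$, on the phases $\vartheta_w$ with $w\succeq vi$, and on the amplitudes $a_w$ with $w\succ vi$. In particular it does not depend on $a_{vi}$. Given $\vartheta_v$ and $\vartheta_{v^-}$, the measures $a_{vi}\Gamma_{vi}$ are thus independent with means $\bar a_{vi}\E[\Gamma_{vi}\mid\vartheta_v]$. Consequently
\begin{equation}\label{step3b}
\big\|\E[\Sigma_v\mid\vartheta_v,\vartheta_{v^-}]-\bar\Sigma_v(\vartheta_v)\big\|\le CM\delta\sigma_{j+1}^d\le C\delta\sigma_j^d .
\end{equation}
By \eqref{small}, the conditional variance of $G\Sigma_v$ at a point of $Z_v$ is at most $CMr^{-2d}\le C\delta^2$. Together with \eqref{step3b} and Lemma~\ref{lem:geo}(iii) this gives
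\[
\E\big[|G\Sigma_v-G\bar\Sigma_v(\vartheta_v)|\,\big|\,\vartheta_v,\vartheta_{v^-}\big]\le C\delta\quad\text{on }Z_v .
\]
We integrate over $Z_v$, apply the $L^1$-estimate of Lemma~\ref{lem:local}(i), and add \eqref{step3b}. This proves \eqref{step3} for $v$. Item (ii) follows from \eqref{step2}, \eqref{step3} for the root, and \eqref{ell}.
\end{proof}

\subsection{A lower bound for the interaction of all levels}

\begin{lemma}\label{lem:signal}
Assume Setting~\ref{set:data} and let $\bar a\in\cK$. Then $\E[\cos(\theta)\,\ell(\bar\Gamma_\emptyset(\theta))]\ge cr^{-h^2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
For an angle $\varphi$ let $\varphi^*=\pi-\varphi$ and $D_v(\varphi)=\bar\Gamma_v(\varphi)-\bar\Gamma_v(\varphi^*)$. We prove by induction from the leaves that, with $j=|v|$,
\begin{equation}\label{claim}
D_v(\varphi)\ge0\ \text{ for }|\varphi|\le\tfrac\pi2,\qquad
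\|D_v(\varphi)\|\ge c\,\sigma_j^d\,r^{j^2-h^2}\ \text{ for }|\varphi|\le\tfrac\pi8 .
\end{equation}
For $|\varphi|,|\psi|\le\pi/2$ put
\[
\kappa=\chi(\psi-\varphi)=\chi(\psi^*-\varphi^*),\qquad\kappa^*=\chi(\psi^*-\varphi)=\chi(\psi-\varphi^*).
\]
Then $\kappa\ge\kappa^*$, because $\chi$ is a nondecreasing function of the cosine and $\cos(\psi-\varphi)-\cos(\psi^*-\varphi)=2\cos\psi\cos\varphi\ge0$. If $|\varphi|,|\psi|\le\pi/8$, then $\kappa=1$ and $\kappa^*=0$.

For a leaf we take $\psi=0$. The monotonicity of $\rho_v$ gives $D_v(\varphi)\ge(\kappa-\kappa^*)[b_v]$, which proves \eqref{claim}.

Now let $j<h$ and assume \eqref{claim} for the children of $v$. For $|\psi|\le\pi/2$ let $m=G\bar\Sigma_v(\psi)$ and $m^*=G\bar\Sigma_v(\psi^*)$. Then $m-m^*=\sum_i\bar a_{vi}GD_{vi}(\psi)\ge0$. As $\vartheta_v$ is uniformly distributed, only the term $\rho_v$ makes $\bar\Gamma_v(\varphi)$ depend on $\varphi$. Pairing $\psi$ with $\psi^*$ we obtain
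\begin{equation}\label{pair}
D_v(\varphi)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\big(\rho_v(\kappa,m)-\rho_v(\kappa,m^*)-\rho_v(\kappa^*,m)+\rho_v(\kappa^*,m^*)\big)\,d\psi .
\end{equation}
The integrand is nonnegative by \eqref{super}. This is the first part of \eqref{claim}.

For the second part fix $\tau\in(0,1)$ such that $P_t(b-q)(x)\ge\frac12$ for $t\le2\tau$ and $|x|\le\tau$. Let
\[
Z_v^\circ=(\tau\sigma_j^2,2\tau\sigma_j^2)\times\{x\colon|x-x_v|<\tau\sigma_j\}\subseteq Z_v,
\]
and let $|\varphi|,|\psi|\le\pi/8$. By Lemma~\ref{lem:lln}(i) and Lemma~\ref{lem:local}(i), the functions $|m|$, $|m^*|$, $\rho_v(0,m)$, and $\rho_v(0,m^*)$ are at most $C/r$ on $Z_v$. On $Z_v^\circ$ we have $G[q_v]\ge c$ and $G[b_v-q_v]\ge\frac12$. For large $r$ the argument of the positive part in \eqref{local} is therefore negative on $Z_v^\circ$ if the coefficient of $b_v$ is $0$, and positive if it is $1$. Hence on $Z_v^\circ$ the integrand in \eqref{pair} equals
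\[
m-m^*+G\big(\rho_v(1,m)-\rho_v(1,m^*)\big)\ge m-m^* .
\]
The nonnegative measures $D_{vi}(\psi)$ are carried by $[0,\tau\sigma_j^2/2]\times\{|y-x_v|\le12\sigma_j\}$. The heat kernel from this set to $Z_v^\circ$ is at least $c\sigma_j^{-d}$. The induction hypothesis and \eqref{M} thus give
\[
m-m^*\ge cM\sigma_j^{-d}\sigma_{j+1}^d\,r^{(j+1)^2-h^2}\ge c\,r^{j^2+2j-h^2}\quad\text{on }Z_v^\circ .
\]
Since $Z_v^\circ$ has volume $c\sigma_j^dr^{-2j}$, the second part of \eqref{claim} follows.

Finally,
\[
\E[\cos(\theta)\,\ell(\bar\Gamma_\emptyset(\theta))]=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos(\varphi)\,\ell(D_\emptyset(\varphi))\,d\varphi\ge cr^{-h^2}
\]
by \eqref{claim} and \eqref{ell}.
\end{proof}

\section{Subtraction-free approximations on a multiscale random mesh}\label{sec:mesh}

We sort the time steps of the Picard iteration by their length and use one random mesh for each scale. Short steps need fine meshes, but they have small probability, so a path through many different scales can be discarded.

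\subsection{Setting}

\begin{setting}\label{set:mesh}
Let $d\in\N$, $T,L\in(0,\infty)$, and $\eps\in(0,\frac12]$. Let $f$ be convex and $L$-Lipschitz, let $g\colon\R^d\to[-1,1]$ be measurable, and let $B=e^{LT}(1+T|f(0)|)$, so that $|u_g|\le B$. Let $F(v)=v+f(v)/L$. Let $F_\eps$ be the piecewise linear interpolant of $F$ on $\lceil1/\eps\rceil$ equal subintervals of $[-B,B]$, continued as a constant to the left and with its last slope to the right.

Put $n=\lceil\log_2(1/\eps)\rceil$, $M=\lceil\eps^{-2}\rceil$, $r=\eps^{-4/d}$, and $\tau_j=Tr^{-j}$. For $z=(t,x)$ and $z'=(s,y)$ in $[0,T]\times\R^d$ let
\[
\begin{gathered}
k(z,z')=Le^{-L(t-s)}p_{t-s}(x-y)\1_{\{s<t\}},\\
k_j(z,z')=k(z,z')\1_{\{\tau_{j+1}<t-s\le\tau_j,\ |x-y|_\infty\le n\sqrt{\tau_j}\}},\qquad
w_j=T\eps^2\tau_{j+1}^{d/2}\,k_j .
\end{gathered}
\]
For $1\le i\le n$ and $0\le j\le d$, divide $\R^d$ into a grid of cubes $Q$ of volume $\eps^2\tau_{j+1}^{d/2}$, and let $\Pi_{i,j}$ consist of one uniformly distributed point from each $[0,T]\times Q$. Let $X_1,\dots,X_M$ be standard normal vectors. All these random variables are independent. For $0\le\beta\le d$ let $U_{0,\beta}=0$ and
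\begin{equation}\label{meshrec}
U_{i,\beta}(z)=\frac{e^{-Lt}}M\sum_{l=1}^Mg(x+\sqrt tX_l)+\sum_{j=0}^\beta\sum_{z'\in\Pi_{i,j}}w_j(z,z')F_\eps\big(U_{i-1,\beta-j}(z')\big).
\end{equation}
\end{setting}

In this section constants depend only on $d$, $T$, $L$, and $f(0)$. The function $F$ is convex, nondecreasing, and $2$-Lipschitz. Hence $F_\eps$ is $2$-Lipschitz, $|F-F_\eps|\le C\eps$ on $[-B,B]$, and
\begin{equation}\label{Feps}
F_\eps(v)=F(-B)+\sum_{l=1}^{\lceil1/\eps\rceil}c_l(v-v_l)^+\qquad\text{with }c_l\ge0 .
\end{equation}

\subsection{An error estimate}

\begin{lemma}\label{lem:mesherror}
Assume Setting~\ref{set:mesh}. Then $\E|U_{n,d}(T,0)-u_g(T,0)|^2\le C\eps^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mesherror}]
Write $u=u_g$ and $e_{i,\beta}(z)=\E|U_{i,\beta}(z)-u(z)|^2$. Variation of constants gives
\[
u(z)=e^{-Lt}(P_tg)(x)+\int k(z,z')F(u(z'))\,dz' .
\]
We have $\int k(z,z')\,dz'\le1$ and $w_j\le LT\eps^2$. For bounded measurable $\psi_0,\dots,\psi_\beta$, the sum $\sum_j\sum_{z'\in\Pi_{i,j}}w_j(z,z')\psi_j(z')$ has independent terms. It therefore has
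\begin{equation}\label{quad}
\text{mean}\quad\sum_j\int k_j(z,\cdot)\psi_j\qquad\text{and variance at most}\quad LT\eps^2\sum_j\int k_j(z,\cdot)\psi_j^2 .
\end{equation}
By Jensen's inequality its second moment is at most $(1+LT)\sum_j\int k_j(z,\cdot)\psi_j^2$. Moreover,
\[
\int\Big(k-\sum_{j\le\beta}k_j\Big)(z,z')\,dz'\le L\tau_{\beta+1}+2de^{-n^2/2}\le C(r^{-\beta}+\eps).
\]
We apply \eqref{quad} once with $\psi_j=F_\eps(u)$, and once conditionally with $\psi_j=F_\eps(U_{i-1,\beta-j})-F_\eps(u)$, which is independent of $\Pi_{i,0},\dots,\Pi_{i,d}$. Since $\eps^2=r^{-d/2}\le r^{-\beta/2}$, we obtain a constant $C'$ with
\[
e_{i,\beta}(z)\le C'r^{-\beta/2}+C'\sum_{j=0}^\beta\int k_j(z,z')\,e_{i-1,\beta-j}(z')\,dz' .
\]
Choose $\lambda>0$ with $C'L\int_0^\infty(T/s)^{1/2}e^{-\lambda s}ds\le\frac14$, and let $C''=\max\{2C',B^2\}$. We claim that
\[
e_{i,\beta}(t,x)\le C''e^{\lambda t}(4^{-i}+r^{-\beta/2}).
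\]
This is clear for $i=0$. Where $k_j(z,z')\ne0$ we have $1\le r^{j/2}\le(T/(t-s))^{1/2}$. So the claim for $i-1$ implies
\[
e_{i,\beta}(t,x)\le C'r^{-\beta/2}+\tfrac14C''e^{\lambda t}(4^{1-i}+r^{-\beta/2}),
\]
and this implies the claim for $i$. It remains to take $i=n$ and $\beta=d$.
\end{proof}

\subsection{A bound for the size of the network}

\begin{lemma}\label{lem:meshsize}
Assume Setting~\ref{set:mesh}. Then $U_{n,d}(T,0)$ is a rectified network with nonnegative weights and at most $C\eps^{-(6\sqrt d+6)}$ neurons, applied to at most $C\eps^{-(6\sqrt d+6)}$ values of $g$. Neither the network nor the points depend on $g$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:meshsize}]
By \eqref{meshrec} and \eqref{Feps} all weights are nonnegative. We compute each required value $U_{i,\beta}(z)$ only once, using $M$ values of $g$ and $\lceil1/\eps\rceil$ neurons. So we have to count these values.

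A value $U_{n-m,\beta}(z)$ with $m\ge1$ is required only if there are scales $j_1,\dots,j_m$ with sum at most $d$ and points $z_l=(t_l,x_l)\in\Pi_{n-l+1,j_l}$ such that $z_m=z$ and $|x_l-x_{l-1}|_\infty\le n\sqrt{\tau_{j_l}}$ for all $l$, where $x_0=0$. Let $l_1<\dots<l_K=m$ be those indices $l$ for which $j_l<j_{l'}$ for all $l'>l$, and let $l_0=0$. The scales $j_{l_1},\dots,j_{l_K}$ are distinct. Hence $K(K-1)/2\le d$, and so $K\le\sqrt{2d}+1$.

For $l_{p-1}<l\le l_p$ we have $j_l\ge j_{l_p}$. Indeed, the last index in this range which violates the inequality would itself be one of $l_1,\dots,l_K$. Therefore
\[
|x_{l_p}-x_{l_{p-1}}|_\infty\le n^2\sqrt{\tau_j}\qquad\text{for }j=j_{l_p}.
\]
The cubes of scale $j$ have side length $\eps^{4/d}\sqrt{\tau_j}$. Given $x_{l_{p-1}}$, there are thus at most $n(d+1)(4n^2)^d\eps^{-4}$ possibilities for $(l_p,j_{l_p},z_{l_p})$. The number of required values is consequently at most $C(n^{2d+1}\eps^{-4})^{\sqrt{2d}+1}$. We multiply by $M$. Since $4\sqrt{2d}<6\sqrt d$, the powers of $n$ are absorbed and the asserted bounds follow.
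\end{proof}

\section{Multilevel Picard approximations with bounded total weight}\label{sec:mlp}

A Lipschitz function of point values becomes nondecreasing if a large enough positive linear function is added to it. On a short time interval the linear term $P_\tau g$ can supply this function, provided that the Lipschitz constants with respect to the individual values sum to at most one on average. To achieve this uniformly in the accuracy, we use few levels near the top of the MLP recursion and more levels further down.

\subsection{Setting}

\begin{setting}\label{set:mlp}
Let $d\in\N$, $\eps\in(0,\frac12]$, and $L,\tau,B\in(0,\infty)$ with $L\tau\le\frac1{20}$. Let $f$ be $L$-Lipschitz and let $g\colon\R^d\to[-B,B]$ be measurable. Let $M=\eps^{-2}$, and let $n$ be the least integer with $n!\ge1/\eps$. Let $X$ be standard normal in $\R^d$, let $\mathfrak u$ be uniform on $[0,1]$, and let $\langle\,\cdot\,\rangle_m$ denote the arithmetic mean of $\lceil m\rceil$ independent copies. For $a\ge0$, $t\in[0,\tau]$, $x\in\R^d$, and $j=n,\dots,1$ let $U_{n,a}=0$ and
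\begin{equation}\label{mlprec}
\begin{split}
&U_{j-1,a}(t,x)=\big\langle g(x+\sqrt tX)\big\rangle_{M^a}\\
&\quad+t\sum_{l=0}^{\lceil aj^2\rceil}\Big\langle\big(f\circ U_{j,l/j^2}-\1_{\{l\ge1\}}f\circ U_{j,(l-1)/j^2}\big)\big(t\mathfrak u,x+\sqrt{t-t\mathfrak u}\,X\big)\Big\rangle_{M^{a-(l-1)/j^2}},
\end{split}
\end{equation}
where every term of every mean uses its own independent copies of $X$, $\mathfrak u$, and the fields $U_{j,\cdot}$. For nonnegative functions $\phi$ let
\[
(Q_j\phi)(a,t)=\sum_{l=0}^{\lceil aj^2\rceil}\int_0^t\phi(l/j^2,s)\,ds .
\]
\end{setting}

In this section constants depend only on $L$, $\tau$, $B$, and $f(0)$, and not on $d$.

\subsection{The number of sequences of levels}

\begin{lemma}\label{lem:count}
Assume Setting~\ref{set:mlp} and let $k\in\N$ and $a_0=1$. There are at most $5^kk!$ sequences $(a_1,\dots,a_k)$ with $a_j\in j^{-2}\{0,\dots,\lceil a_{j-1}j^2\rceil\}$ for all $j$. In particular, $(Q_1\cdots Q_k1)(1,\tau)\le(5\tau)^k$.
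\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The boxes $\prod_j[a_j,a_j+j^{-2})$ are disjoint and have volume $(k!)^{-2}$. Their points satisfy $0\le y_j\le y_{j-1}+2j^{-2}$, where $y_0=1$. So the numbers $y_j-2\sum_{i\le j}i^{-2}$ form a nonincreasing sequence in $[-4,1]$. Such sequences fill a set of volume $5^k/k!$. This gives the first assertion. The second follows because the $k$ time integrals contribute $\tau^k/k!$.
\end{proof}

\subsection{Error, cost, and total weight}

\begin{lemma}\label{lem:mlp}
Assume Setting~\ref{set:mlp} and let $x\in\R^d$. Then
\begin{enumerate}[(i)]
\item $\E|U_{0,1}(\tau,x)-u_g(\tau,x)|^2\le C\eps^2$,
\item $U_{0,1}(\tau,x)$ uses at most $C\eps^{-10}$ evaluations of $f$ and $g$, and
\item $U_{0,1}(\tau,x)=\langle g(x+\sqrt\tau X)\rangle_M+\Theta(g(x+Y_1),\dots,g(x+Y_N))$, where the random function $\Theta$, the random vectors $Y_i$, and certain random weights $w_i\in[0,1]$ do not depend on $g$ or $x$ and satisfy
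\[
\begin{gathered}
|\Theta(y)-\Theta(y')|\le\sum_iw_i|y_i-y_i'|,\qquad W:=\E\sum_iw_i\le1,\\
\E\sum_iw_i\,g(x+Y_i)=W\,(P_\tau g)(x).
\end{gathered}
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mlp}]
Let $u_0=0,u_1,u_2,\dots$ be the Picard iterates for $u_g$ on $[0,\tau]$. They are bounded by $C$, and $|u_n-u_g|\le C/n!\le C\eps$. We claim that
\[
M^a\,\E|U_{j,a}(t,x)-u_{n-j}(t,x)|^2\le E_j(a,t),\quad\text{where }E_n=0,\ E_{j-1}=C+4L^2\tau\,Q_jE_j .
\]
Assume this for $j$, and write $I_l=L^2\tau M^{-a}\int_0^tE_j(l/j^2,s)\,ds$. The expectations in \eqref{mlprec} telescope, so the squared bias is at most $I_{\lceil aj^2\rceil}$. The first mean in \eqref{mlprec} has variance at most $B^2M^{-a}$. By inserting $f\circ u_{n-j}$ we see that the term with $l=0$ has variance at most $2I_0+CM^{-a}$, and that a term with $l\ge1$ has variance at most $2I_l+2I_{l-1}$. Adding these bounds proves the claim for $j-1$. Lemma~\ref{lem:count} gives $E_0(1,\tau)\le C\sum_k(20L^2\tau^2)^k\le2C$, and (i) follows.

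Let $M^ac_j(a)-1$ be the number of evaluations used by $U_{j,a}(t,x)$. All exponents of $M$ in \eqref{mlprec} are nonnegative, so rounding up at most doubles the sample sizes. Hence $c_n\le1$ and
\[
c_{j-1}(a)\le3+4M^{1/j^2}\sum_{l=0}^{\lceil aj^2\rceil}c_j(l/j^2).
\]
Lemma~\ref{lem:count} and $\sum_jj^{-2}\le2$ yield $Mc_0(1)\le3M^3\sum_{k\le n}20^kk!\le CM^3(n!)^2$. Since $n!\le2((n-1)!)^2\le2\eps^{-2}$, this proves (ii).

For (iii) we treat each evaluation of $g$ as a separate argument and assign weights recursively. An argument in the first mean of \eqref{mlprec} has weight $1/\lceil M^a\rceil$. An argument inside a copy of $U_{j,\cdot}$ has its weight within that copy, multiplied by $Lt$ and divided by the number of terms of the enclosing mean. These weights are at most $1$ and give the Lipschitz estimate. The expected total weight $W_j(a,t)$ of $U_{j,a}(t,x)$ satisfies $W_n=0$ and $W_{j-1}\le1+2LQ_jW_j$. By Lemma~\ref{lem:count},
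\[
W=W_0(1,\tau)-1\le\sum_{k\ge1}(10L\tau)^k\le1 .
\]
Finally, given all copies of $\mathfrak u$, the weights are fixed and each $Y_i$ has density $p_\tau$. This proves the last identity.
\end{proof}

\section{Complexity bounds for convex and order-preserving schemes}\label{sec:main}

\subsection{A lower bound for convex schemes}

The lower bound needs only an assumption on the bias, and it holds for every measure $\nu$, including point masses.

\begin{theorem}\label{thm:lower}
Let $T\in(0,\infty)$ and $f(v)=\max\{v,0\}$, let $d,h\in\N$ satisfy $4h^2\le d$, and let $\nu$ be a probability measure on $\R^d$. Then there is $c>0$ with the following property. Let $\eps\in(0,\frac12]$ and $N\in\N$, let $y_1,\dots,y_N$ be random points in $\R^d$, and let $\Phi\colon\R^N\to\R$ be a jointly measurable random convex function. Assume that $\Psi(g)=\Phi(g(y_1),\dots,g(y_N))$ satisfies $\sup_{g\in\cG_d}\E|\Psi(g)|<\infty$ and
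\[
\sup_{g\in\cG_d}\Big|\E[\Psi(g)]-\int u_g(T,x)\,\nu(dx)\Big|\le\eps .
\]
Then
\[
N\ge c\,\eps^{-p}\,|\ln\eps|^{-h},\qquad\text{where}\quad p=h\,\frac{d+1-4h^2}{d+1+2h}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As $N\ge1$, it suffices to consider small $\eps$. We use Setting~\ref{set:data} with $r=\eps^{-2/(d+1+2h)}$, so that $r^h\eps=\delta$. Lemma~\ref{lem:lln}(ii) with deterministic amplitudes and Lemma~\ref{lem:signal} give $\cX(S)\ge cr^{-h^2}-C\delta$. The amplitudes $\mathbf a$ and $\mathbf e$ have the same mean, so Lemma~\ref{lem:lln}(ii) also gives $|\cJ(S)|\le C\delta$. Since the balls $B_v$ are disjoint, the functions $g^a$ and $g^a+\zeta^a$ are bounded by $C$. Hence $|\cB(S)|\le C$.

These functions also belong to $\lambda\cG_d$ for some deterministic $\lambda\le Cr^h$. Put $\tilde\Psi(g)=\lambda\Psi(g/\lambda)$. Since $S$ is positively homogeneous, we have $|\E[\tilde\Psi(g)]-S(g)|\le\lambda\eps\le C\delta$ for $g\in\lambda\cG_d$. By Fubini's theorem,
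\[
\E[\cX(\tilde\Psi)]\ge cr^{-h^2}-C\delta,\qquad\E[\cJ(\tilde\Psi)]\le C\delta,\qquad\E[\cB(\tilde\Psi)]\le C .
\]
We apply Lemma~\ref{lem:flow} to each realization of $\tilde\Psi$, take square roots and expectations, and use the Cauchy--Schwarz inequality. This gives
\[
\big(\E[\cX(\tilde\Psi)]\big)^2\le72\ln(4|V|)\,N^{1/h}\,\E[\cJ(\tilde\Psi)]\,\E[\cB(\tilde\Psi)].
\]
Now $\ln(4|V|)\le C\ln r$ and $\delta=o(r^{-h^2})$. For large $r$ we conclude that
\[
N^{1/h}\ge c\,r^{(d+1)/2-2h^2}/\ln r ,
\]
which is the assertion.
\end{proof}

\begin{remark}
Smoother initial values do not remove the loss. For the unit ball of $C^k$ the same proof applies with $\lambda\le Cr^{kh}$. It gives $p=h(d+1-4h^2)/(d+1+2kh)$, whose maximum over $h$ is still of order $\sqrt d$ for fixed $k$.

An adaptive choice of points does not help either. Suppose that an adaptive algorithm computes a convex functional on the vector space of all bounded Lipschitz functions, and let $y_1,\dots,y_N$ be the points which it reads for $g=0$. The functional is constant on the subspace of functions which vanish at these points. By convexity it is invariant under translations by this subspace, so it is a convex function of $g(y_1),\dots,g(y_N)$.
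\end{remark}

\subsection{Upper bounds for subtraction-free and order-preserving schemes}

\begin{theorem}\label{thm:upper}
Let $T,L\in(0,\infty)$ and let $f\colon\R\to\R$ be $L$-Lipschitz. Call a scheme $\cA$ in dimension $d$ $\eps$-accurate if $\E|(\cA g)(x)-u_g(T,x)|^2\le\eps^2$ for all $x\in\R^d$ and all measurable $g\colon\R^d\to[-1,1]$.
\begin{enumerate}[(i)]
\item If $f$ is convex, then for every $d\in\N$ there is $C_d<\infty$ such that for every $\eps\in(0,1]$ there is an $\eps$-accurate subtraction-free scheme with at most $C_d\,\eps^{-(6\sqrt d+6)}$ samples and neurons.
\item There is $C<\infty$ such that for every $d\in\N$ and $\eps\in(0,1]$ there is an $\eps$-accurate order-preserving scheme with at most $C\eps^{-32\lceil20LT\rceil}$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In both cases it suffices to reach accuracy $C\eps$ for $\eps\le\frac12$. Item (i) follows from Lemmas~\ref{lem:mesherror} and~\ref{lem:meshsize} applied to $g(x+\cdot)$.

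For (ii) let $m=\lceil20LT\rceil$, $\tau=T/m$, and $B=e^{LT}(1+T|f(0)|)$. In the notation of Lemma~\ref{lem:mlp}(iii), consider for $|g|\le B$ the scheme
\begin{equation}\label{monotone}
\Theta\big(g(x+Y_1),\dots,g(x+Y_N)\big)+\sum_{i=1}^Nw_i\,g(x+Y_i)+(1-W)\,g(x+\sqrt\tau X).
\end{equation}
It is order-preserving by the Lipschitz estimate for $\Theta$ and because $W\le1$. It has the same expectation as $U_{0,1}(\tau,x)$, so its bias is at most $C\eps$. Since $\sum_iw_i\le N\le C\eps^{-10}$, its variance is at most $C\eps^{-20}$. It is Lipschitz in its arguments with constants $2w_1,\dots,2w_N,1-W$. The sum of these constants has mean at most $2$ and variance at most $C\eps^{-20}$.

Let $\cA_1$ be the mean of $\lceil\eps^{-22}\rceil$ independent copies of \eqref{monotone}. This is an order-preserving scheme with at most $C\eps^{-32}$ samples, and it approximates $u_g(\tau,x)$ with root mean square error at most $C\eps$. The sum $\Sigma$ of its Lipschitz constants satisfies $\E[\Sigma^2]\le C$.

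Let $\cA_1,\dots,\cA_m$ be independent copies. Their composition is an order-preserving scheme with at most $C\eps^{-32m}$ samples. For $|g|\le1$ let
\[
e_k=\sup_x\big(\E|(\cA_k\cdots\cA_1g)(x)-u_g(k\tau,x)|^2\big)^{1/2}.
\]
We insert $\cA_k$ applied to $u_g((k-1)\tau,\cdot)$, which is a function bounded by $B$, and use Minkowski's inequality conditionally on $\cA_k$. This gives $e_k\le C\eps+(\E[\Sigma^2])^{1/2}e_{k-1}$. Since $e_0=0$, it follows that $e_m\le C\eps$.
\end{proof}

\subsection{The rectifier as nonlinearity}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
The upper bounds follow from Theorem~\ref{thm:upper}, and $N_{\mathrm{cx}}\le N_+$ holds by definition. The lower bound is trivial for $d\le36$, and for $\eps>\frac12$ it holds after enlarging $C_d$. So let $d>36$ and $\eps\le\frac12$, and let $\cA$ be a convex scheme which satisfies \eqref{error}. Let $\nu$ be the uniform distribution on $[0,1]^d$, and let $\xi$ have law $\nu$ and be independent of $\cA$. Then $\Psi(g)=(\cA g)(\xi)$ satisfies the assumptions of Theorem~\ref{thm:lower} with $y_i=\xi+Y_i$. For $h=\lfloor\sqrt{d/12}\rfloor$ we have
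\[
p\ge\frac{2h}3\Big(1-\frac{2h}d\Big)\ge\frac{2h}3-\frac19\ge\sqrt{\frac d{27}}-\frac79>\frac{\sqrt d}6-1 .
\]
The strict inequality absorbs the logarithmic factor.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AJKP} J. Ackermann, A. Jentzen, B. Kuckuck, and J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876 (2024).

\bibitem{AXK} B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. \emph{Proceedings of ICML} (2017).

\bibitem{AHR} J. An, C. Henderson, and L. Ryzhik. Voting models and semilinear parabolic equations. \emph{Nonlinearity} 36 (2023).

\bibitem{BT} A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.} 43 (1976).

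\bibitem{BG97} M. Broadie and P. Glasserman. Pricing American-style securities using simulation. \emph{J. Econom. Dynam. Control} 21 (1997).

\bibitem{BG04} M. Broadie and P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. \emph{J. Comput. Finance} 7 (2004).

\bibitem{CHW} P. A. Cioica-Licht, M. Hutzenthaler, and P. T. Werner. Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations. arXiv:2205.14398 (2022).

\bibitem{EHJK} W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. arXiv:1708.03223 (2017).

\bibitem{EFP} A. Etheridge, N. Freeman, and S. Penington. Branching Brownian motion, mean curvature flow and the motion of hybrid zones. \emph{Electron. J. Probab.} 22 (2017).

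\bibitem{GHJW} P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284 (2023).

\bibitem{GIJK} P. Grohs, S. Ibragimov, A. Jentzen, and S. Koppensteiner. Lower bounds for artificial neural network approximations: A proof that shallow neural networks fail to overcome the curse of dimensionality. \emph{J. Complexity} 77 (2023).

\bibitem{HL} C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024).

\bibitem{HJKN} M. Hutzenthaler, A. Jentzen, T. Kruse, and T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. arXiv:1901.10854 (2019).

\bibitem{HJKNW} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. arXiv:1807.01212 (2018).

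\bibitem{MS} I. Mukhammadiev and D. Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626 (2026).

\bibitem{NN} A. Neufeld and T. A. Nguyen. Rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of gradient-dependent semilinear heat equations. arXiv:2403.09200 (2024).

\bibitem{Nov} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349, Springer (1988).

\bibitem{RCYWW} T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood. On nesting Monte Carlo estimators. arXiv:1709.06181 (2017).

\bibitem{Rea} M. Reaiche. A note on sample complexity of multistage stochastic programs. \emph{Oper. Res. Lett.} 44 (2016).

\bibitem{Rust} J. Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica} 65 (1997).

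\bibitem{Sch} H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384 (2026).

\bibitem{She} G. C. Shephard. Decomposable convex polyhedra. \emph{Mathematika} 10 (1963).

\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26 (1983).

\bibitem{Val} L. G. Valiant. Negation can be exponentially powerful. \emph{Theoret. Comput. Sci.} 12 (1980).

\end{thebibliography}
\end{document}
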